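# Optimal Interactive Communication for Gram Matrices in Distributed Gaussian Process Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two machines hold $n$ and $m$ Gaussian vectors in $\mathbb R^d$, and the second machine must estimate all inner products between the two datasets. Tavassolipour, Motahari and Manzuri Shalmani proved that reverse water-filling is the best one-way scheme. We allow unlimited interaction and count the bits sent in both directions. We show that their lower bound holds for the sum of the two per-sample rates of every protocol. Reverse water-filling is then optimal among all protocols if and only if $n\le m$, for all covariances and every nontrivial distortion. For $n>m$ we construct two-message schemes and prove matching converses. They determine the optimal cost, including its constant term, for all $n,m,d$ as the distortion vanishes. They also determine it on an interval of distortions when $n>m>d$ grow proportionally, and at all but finitely many distortions when $d$ is fixed and $n,m$ grow proportionally.

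## 1 Introduction

Kernel methods compare every training sample with every other one. When the samples are stored on different machines, these comparisons have to be paid for in communication. Links between machines normally carry bits both ways, so a fundamental limit for this task should cover protocols in which the machines answer each other.

Tavassolipour, Motahari and Manzuri Shalmani [1] studied the task for Gaussian processes (GPs) with a linear kernel. Their main result [1, Theorems 1 and 2] is a lower bound on the rate of a one-way code, which is attained for Gaussian data. It is given by reverse water-filling on the eigenvalues of the product of the two covariance matrices. The actual error, however, is weighted by the receiver's *sample* covariance, which the sender does not know. Describing this matrix costs bits in one direction and saves bits in the other.

This paper determines when that exchange is profitable. Theorem 1 extends the bound of [1] to all interactive protocols, and Theorem 2 shows that interaction helps exactly when the sender has more samples than the receiver. For equal datasets, the setting of [1], this solves the interactive problem in every dimension and at every distortion. For a larger sender, Theorems 3–5 go below the water-filling cost and give the optimal saving in three asymptotic regimes.

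Inner-product quantization has been studied intensively since [1]. Ordentlich and Polyanskiy [2] found the distortion-rate function for products of i.i.d. Gaussian matrices when one factor is compressed, or both are compressed separately. Reverse water-filling is the benchmark for general covariances in [3]. Harbuzova, Ordentlich and Polyanskiy [4] showed that a universal codebook comes within 0.11 bit of it. These works concern non-interactive codes.

In information-theoretic terms, the receiver's data are distortion side information. Martinian, Wornell and Zamir [5] showed that such information is often useless if only the decoder has it. Kaspi [6] and Ma and Ishwar [7] gave general variational descriptions of two-way source coding, and [7] contains a binary example in which interaction helps. The closest converse we know is that of Chen and Zhang [8, Lemma S15]. They bound the interactive cost of Gaussian inner products on the way to the order of the communication needed in regression. They combine conditional independence given the transcript with a determinant bound, as our Lemma 1 does. Products over finite fields are treated in [9].

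Our feedback problem is related to the compression of a Wishart matrix. In dimension one it is the problem of a gamma source under Itakura–Saito distortion, for which Buzo, Kuhlmann and Rivera [10] found a multiplicative backward channel. The scheme of Section 4.3 is a matrix counterpart of that channel. Mao and Zhang [11] found the order of the Wishart rate-distortion function under squared error.

Section 2 collects background and Section 3 defines the problem. Section 4 contains the schemes and the converses. Section 5 applies them to networks, and Section 6 evaluates two examples.

## 2 Gaussian Processes and Gaussian Matrices

GP regression uses the training inputs through their Gram matrix. For a linear kernel and two datasets stored as the columns of $X$ and $Y$, the only block that neither machine can compute alone is determined by $X^TY$.

Logarithms are natural, so a transmitted bit costs $\log 2$. We write $\|\cdot\|$ for the Frobenius norm, $\psi$ for the digamma function, and $\varphi$ for the standard Gaussian density on matrices of any size. The Wishart law with $N$ degrees of freedom is $\mathcal W_k(N,\Sigma)$. Scalar functions such as $\min$, $\max$ and $(\cdot)_+$ act on a symmetric matrix through its eigenvalues. We use four known facts.

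**(F1) Wishart matrices** [12]. For $k\le \ell\le N$, exactly one law on $k\times\ell$ matrices $Z$ is invariant under right multiplication by orthogonal matrices and has $ZZ^T\sim\mathcal W_k(N,I)$. Its density is
$$
p_{k,\ell,N}(Z)=\frac{\det(ZZ^T)^{(N-\ell)/2}\varphi(Z)}{c_{k,\ell,N}},\qquad 
c_{k,\ell,N}=\prod_{j=0}^{k-1}2^{(N-\ell)/2}\frac{\Gamma(\frac{N-j}2)}{\Gamma(\frac{\ell-j}2)} .
$$
If $W\sim\mathcal W_k(N,I)$, then $\mathbb E\log\det W=\sum_{j=0}^{k-1}[\psi(\frac{N-j}2)+\log2]$, and $\mathbb EW^{-1}=I/(N-k-1)$ for $N>k+1$. If $\bar Y$ is an $N\times m$ standard Gaussian matrix with $N\ge m$, then $\bar Y(\bar Y^T\bar Y)^{-1/2}$ is a uniform orthonormal frame independent of $\bar Y^T\bar Y$.

**(F2) Random projections** ([13, Section 3.2], with [14] for the real case). Let $J$ be the leading $d\times d$ block of the projection onto a uniform $m$-dimensional subspace of $\mathbb R^n$. Suppose $n\to\infty$, $d/n\to a$ and $m/n\to b$, where $0<a<b<1$. Then the mean eigenvalue distribution of $J$ converges weakly to a law supported in $[(\sqrt{b(1-a)}-\sqrt{a(1-b)})^2,\,1]$.

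**(F3) Channel simulation** [15]. Suppose one machine observes $U$ and public randomness is available. One prefix-free message lets both machines obtain a variable $V$ with any prescribed conditional law given $U$. Its expected cost is at most $I(U;V)+\log(I(U;V)+1)+4$. The same holds with conditional mutual information, given a variable known to both machines.

**(F4) Two Gaussian inequalities.** If $Y$ has density $\varphi$, every conditional density $q$ satisfies
$$
I(Y;C)\ge\mathbb E\log\frac{q(Y\mid C)}{\varphi(Y)},\tag{1}
$$
with equality for the true conditional density. Talagrand's inequality [16] states that $\mathsf W_2(\mu,\varphi)^2\le2\,\mathrm{KL}(\mu\|\varphi)$, where $\mathsf W_2$ is the quadratic Wasserstein distance.

## 3 Problem Definition

Machine $\mathcal M_x$ holds $X\in\mathbb R^{d\times n}$, and machine $\mathcal M_y$ holds an independent $Y\in\mathbb R^{d\times m}$. The columns of each matrix are i.i.d. with mean zero and known covariance, $Q_x\succ0$ and $Q_y\succ0$ respectively. Write $Q_y^{1/2}Q_xQ_y^{1/2}=O\Lambda O^T$, with $O$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$. The maps $x\mapsto O^TQ_y^{1/2}x$ and $y\mapsto O^TQ_y^{-1/2}y$ preserve inner products. We therefore assume $Q_x=\Lambda$ and $Q_y=I$, and we put $S=YY^T/m$.

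The data are Gaussian except in Lemma 1 and Theorem 1. There we only assume that the entropy deficits
$$
\delta_x=\tfrac12\log\det(2\pi eQ_x)-h(x),\qquad \delta_y=\tfrac12\log\det(2\pi eQ_y)-h(y)
$$
are finite. They vanish for Gaussian data.

A protocol acts on $t\ge1$ independent copies of $(X,Y)$, called batches. It may use public and private randomness and any number of rounds. The public randomness and the previous bits determine who speaks next and when the protocol stops. At the end, $\mathcal M_y$ uses everything it knows to form an estimate $\hat G$ of $X^TY$ for each batch.

**Definition 1.** The triple $(R_x,R_y,D)$ is *achievable* if some protocol has the following properties. The expected costs per batch of the bits sent by $\mathcal M_x$ and $\mathcal M_y$ are at most $nR_x$ and $mR_y$. The average over batches of $\frac1{nm}\mathbb E\|X^TY-\hat G\|^2$ is at most $D$. The optimal total cost is
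$$
B(D)=\inf\{nR_x+mR_y:(R_x,R_y,D)\text{ is achievable}\}.
$$

We assume $0<D<\operatorname{tr}\Lambda$, since larger distortions need no communication. Define the water level $\theta<\lambda_1$ and the water-filling rate by
$$
D_i=\min(\theta,\lambda_i),\qquad \sum_iD_i=D,\qquad R(D)=\frac12\sum_i\log\frac{\lambda_i}{D_i}.
$$
In this notation, [1] proves $R_x\ge R(D)-\delta_x$ for one-way codes and shows that the bound is tight for Gaussian $X$.

## 4 Transmission Schemes

We first reduce protocols to a single random matrix. We then extend the water-filling bound and construct the schemes that improve on water-filling.

### 4.1 Reduction to the Error Covariance

**Lemma 1.** *If $(R_x,R_y,D)$ is achievable, there is a random matrix $C\succ0$, with $\log\det C$ integrable, such that*
$$
R_x\ge\tfrac12\mathbb E\log\det(\Lambda C^{-1})-\delta_x,\quad mR_y\ge I(Y;C),\quad D\ge\mathbb E\operatorname{tr}(CS),\quad \mathbb E[C\mid Y]\preceq\Lambda.\tag{2}
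$$

*Proof.* Let $(X,Y)$ be a uniformly chosen batch. Let $\Pi$ consist of its index, the public randomness and the transcript. The probability of a transcript is a product of two factors, one depending on each machine. So the data and private randomness of the two machines remain independent given $\Pi$, and likewise given any prefix of the transcript.

In the chain rule, a bit sent by one machine therefore contributes no information about the other machine's data, and at most $\log2$ about its own. Mutual information is superadditive over independent batches, so
$$
I(X;\Pi)\le nR_x,\qquad I(Y;\Pi)\le mR_y .
$$

Put $C_i=\operatorname{Cov}(x_i\mid\Pi)$ and $C=\frac1n\sum_iC_i$. The Gaussian maximum entropy bound and the concavity of $\log\det$ give $h(X\mid\Pi)\le\frac n2\mathbb E\log\det(2\pi eC)$. This proves the first inequality. Together with $\mathbb EC\preceq\Lambda$, it shows that $C\succ0$ almost surely and that $\log\det C$ is integrable. The second inequality is data processing.

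Given $\Pi$ and everything held by $\mathcal M_y$, the variance of $x_i^Ty_j$ is $y_j^TC_iy_j$. This proves the third inequality. Finally,
$$
C\preceq\mathbb E[XX^T/n\mid\Pi]=\mathbb E[XX^T/n\mid\Pi,Y],\tag{3}
$$
and taking the conditional expectation given $Y$ proves the fourth. ∎

The reduction can be reversed when the last constraint holds pointwise.

**Lemma 2.** *Let the data be Gaussian. Let $C$ be jointly distributed with $Y$, with $0\prec C\preceq\Lambda$ and $\mathbb E\operatorname{tr}(CS)\le D$. Then*
$$
B(D)\le b:=I(Y;C)+\tfrac n2\mathbb E\log\det(\Lambda C^{-1}).
$$
*Two messages suffice. On a single batch their expected cost is at most $b+2\log(b+1)+8$.*

*Proof.* Machine $\mathcal M_y$ conveys $C$ by (F3). Given $C$, represent $x_i=\hat x_i+z_i$ with independent $\hat x_i\sim\mathcal N(0,\Lambda-C)$ and $z_i\sim\mathcal N(0,C)$. Then $I(X;\hat X\mid C)=\frac n2\mathbb E\log\det(\Lambda C^{-1})$, and $\mathcal M_x$ conveys $\hat X$ by (F3). Given $(Y,C)$, each error $z_i$ has covariance $C$. Hence $\hat X^TY$ has distortion $\mathbb E\operatorname{tr}(CS)$. Applying (F3) to $t$ batches at once makes the overhead per batch vanish as $t\to\infty$. ∎

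### 4.2 Compression with Interaction

Interaction can correlate the error covariance with $S$, and it can violate $C\preceq\Lambda$ on individual transcripts. The next theorem limits what both effects can achieve.

**Theorem 1.** *For all $n,m,d$ and all data distributions with finite entropy deficits, every achievable triple satisfies*
$$
R_x+R_y\ge R(D)-\delta_x-\delta_y .
$$

*Proof.* Take $C$ from Lemma 1 and put $M=\mathbb E[S\mid C]$. The maximum entropy argument, applied to $Y$ given $C$, yields
$$
R_y\ge-\tfrac12\mathbb E\log\det M-\delta_y .
$$
In particular $M\succ0$ and $\log\det M$ is integrable. By (2), it suffices to prove
$$
\mathbb E\log\det C+\mathbb E\log\det M\le\sum_i\log D_i.\tag{4}
$$

Let $K=\operatorname{diag}(\sqrt{\theta/D_i-1})$. The last inequality of (2) gives
$$
\mathbb E\operatorname{tr}(CKMK)=\mathbb E\operatorname{tr}(CKSK)\le\operatorname{tr}(\Lambda K^2)=\sum_i(\theta-D_i)=d\theta-D .
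$$
Introduce the complex matrix $H=I+\mathrm iK$ and the positive definite Hermitian matrix $P=C^{1/2}HMH^*C^{1/2}$. Transposition shows that $\operatorname{tr}(CKM)=\operatorname{tr}(CMK)$, so the cross terms in $\operatorname{tr}P$ cancel:
$$
\mathbb E\operatorname{tr}P=\mathbb E\operatorname{tr}(CM)+\mathbb E\operatorname{tr}(CKMK)\le d\theta .
$$
Since $\log\det P\le d\log\theta+\operatorname{tr}P/\theta-d$, we obtain $\mathbb E\log\det P\le d\log\theta$. On the other hand, $\det P=\det C\,\det M\prod_i(\theta/D_i)$. This proves (4). ∎

The expected distortion of a code in [1] depends on $Y$ only through $Q_y$. Taking $Y$ Gaussian and $R_y=0$ thus recovers the lower bound of [1].

**Theorem 2.** *For Gaussian data, every $d$, every $\Lambda$ and every $0<D<\operatorname{tr}\Lambda$,*
$$
B(D)=nR(D)\ \text{ if } n\le m,\qquad B(D)<nR(D)\ \text{ if } n>m .
$$

*Proof.* The constant choice $C=\operatorname{diag}(D_i)$ gives $B(D)\le nR(D)$. If $n\le m$, Theorem 1 gives $nR_x+mR_y\ge n(R_x+R_y)\ge nR(D)$.

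Let $n>m$. The entry $S_{11}$ has mean one and variance $2/m>2/n$. By truncation, there is a bounded function $v$ of $S_{11}$ with mean zero and variance one such that $a=\mathbb E[vS_{11}]$ satisfies $a^2>2/n$. For small $\epsilon>0$, draw a sign $\sigma$ with $\mathbb P(\sigma=\pm1\mid Y)=(1\pm\epsilon v)/2$. Then $\sigma$ is uniform, and
$$
\mathbb E[S_{11}\mid\sigma]=1+\epsilon a\sigma,\qquad I(Y;\sigma)=\epsilon^2/2+O(\epsilon^4).
$$
Take $C=\operatorname{diag}\big(\theta/(1+\epsilon a\sigma),D_2,\dots,D_d\big)$. Its distortion is $D$, and $C\preceq\Lambda$ for small $\epsilon$ because $\theta<\lambda_1$. By Lemma 2,
$$
B(D)-nR(D)\le I(Y;\sigma)+\frac n4\log(1-\epsilon^2a^2)=\Big(\frac12-\frac{na^2}4\Big)\epsilon^2+O(\epsilon^4),
$$
which is negative for small $\epsilon$. ∎

### 4.3 Feedback by Random Padding

We now find the size of the saving when $d\le m<n$. Put $s=mD/(nd)$. The scheme has three steps.

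- ***Padding:*** $\mathcal M_y$ appends $n-d$ independent standard Gaussian rows to $Y$, obtaining $\bar Y\in\mathbb R^{n\times m}$.
- ***Feedback:*** It conveys $J=Y(\bar Y^T\bar Y)^{-1}Y^T$, the leading $d\times d$ block of the projection onto the column space of $\bar Y$. The channel $Y\to J$ is simulated by (F3).
- ***Encoding:*** $\mathcal M_x$ compresses $X$ with error covariance $C=\Lambda^{1/2}\min(s\Lambda^{-1/2}J^{-1}\Lambda^{-1/2},1)\Lambda^{1/2}$.

Let $\tau_1,\dots,\tau_d\in(0,1]$ be the eigenvalues of $J$, and define
$$
\Delta=\sum_{j=0}^{d-1}\left[\log\frac{\Gamma(\frac{n-j}2)}{\Gamma(\frac{m-j}2)}-\frac{n-m}2\,\psi\Big(\frac{m-j}2\Big)\right]-\frac d2\Big(n\log\frac nm-n+m\Big).
$$

**Theorem 3.** *Let $d\le m<n$ and $D\le d\lambda_d$. Then*
$$
nR(D)-\Delta\ \le\ B(D)\ \le\ nR(D)-\Delta+\varepsilon(D),\qquad 
\varepsilon(D)=\frac n2\,\mathbb E\sum_{i=1}^d\Big(\log\frac{s}{\lambda_d\tau_i}\Big)_+ .
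$$
*Moreover, $\varepsilon(D)\to0$ as $D\to0$.*

*Proof.* Here $R(D)=\frac12\log\det(d\Lambda/D)$. Consider the conditional density
$$
q(Y\mid C)=\det(C/s)^{m/2}\,p_{d,m,n}\big((C/s)^{1/2}Y\big).
$$
By (F1),
$$
\log\frac q\varphi=\frac n2\log\det\frac Cs+\frac{n-m}2\log\det YY^T-\log c_{d,m,n}-\frac{\operatorname{tr}(CYY^T)}{2s}+\frac{\|Y\|^2}2 .
$$
If $\mathbb E\operatorname{tr}(CS)\le D$, then $\mathbb E\operatorname{tr}(CYY^T)/(2s)\le nd/2$. So (1) gives
$$
\begin{aligned}
I(Y;C)+\frac n2\mathbb E\log\det(\Lambda C^{-1})
&\ge\frac n2\log\det\frac\Lambda s+\frac{n-m}2\big(\mathbb E\log\det YY^T-d\big)-\log c_{d,m,n}\\
&=nR(D)-\Delta .
\end{aligned}\tag{5}
$$
With Lemma 1, this proves the lower bound.

For the upper bound, let $W=\bar Y^T\bar Y\sim\mathcal W_m(n,I)$ and $T=YW^{-1/2}$. By (F1), $T$ is independent of $W$. We have $J=TT^T$ and $YY^T=TWT^T$, so the conditional law of $YY^T$ given $J$ is $\mathcal W_d(n,J)$. Right multiplication of $\bar Y$ by an orthogonal matrix preserves its law and leaves $J$ unchanged. By the uniqueness in (F1), $J^{-1/2}Y$ has density $p_{d,m,n}$ given $J$. In particular, $\log\det J$ is a difference of two Wishart log-determinants and is integrable.

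Thus $q$ is the true conditional density of $Y$ given $C_0=sJ^{-1}$. Also $\mathbb E\operatorname{tr}(C_0S)=snd/m=D$. Hence $C_0$ attains equality in (5).

The matrix $C$ of the scheme is a function of $C_0$, and it satisfies $C\preceq C_0$ and $C\preceq\Lambda$. The ordered eigenvalues of $\Lambda^{-1/2}C_0\Lambda^{-1/2}$ are at most those of $C_0/\lambda_d$. Replacing $C_0$ by $C$ therefore increases the cost by at most $\varepsilon(D)$, and Lemma 2 applies. For $s\le\lambda_d$, the sum defining $\varepsilon(D)$ is at most $-\log\det J$, so dominated convergence proves the last claim. ∎

The saving $\Delta$ does not depend on the covariances. In high dimension, the two bounds agree without letting the distortion per dimension vanish.

**Corollary 1.** *Let $d\to\infty$, $m/d\to\alpha>1$ and $n/d\to\beta\in(\alpha,\infty)$. Let $\Lambda$ and $D$ vary arbitrarily subject to*
$$
\frac Dd\le\lambda_d\Big(\sqrt{1-1/\beta}-\sqrt{1/\alpha-1/\beta}\Big)^2.\tag{6}
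$$
*Then*
$$
\frac{nR(D)-B(D)}{d^2}\longrightarrow\frac12\int_\alpha^\beta(\beta-u)\Big(\log\frac u{u-1}-\frac1u\Big)du>0 .
$$

*Proof.* Condition (6) implies $D\le d\lambda_d$. It also implies that $\limsup s/\lambda_d$ is at most the lower edge in (F2), with $a=1/\beta$ and $b=\alpha/\beta$. Computing $\mathbb E(YY^T)^{-1}$ by (F1), once directly and once given $J$, yields
$$
\frac1d\mathbb E\sum_i\frac1{\tau_i}=\frac{n-d-1}{m-d-1}=O(1).
$$
So $\log(1/\tau)$ is uniformly integrable under the mean eigenvalue distributions, and (F2) gives $\varepsilon(D)=o(d^2)$.

As a function of real $n$, both $\Delta$ and its derivative vanish at $n=m$. Hence
$$
\Delta=\int_m^n(n-v)\Big[\frac14\sum_{j=0}^{d-1}\psi'\Big(\frac{v-j}2\Big)-\frac d{2v}\Big]dv .
$$
Put $v=ud$ and use $\psi'(z)=1/z+O(z^{-2})$. The bracket converges uniformly to $\frac12(\log\frac u{u-1}-\frac1u)$. ∎

If $R(D)$ grows at most polynomially in $d$, the overhead in Lemma 2 is $O(\log d)$. The corollary then also holds for a single batch.

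### 4.4 Dimension Reduction

If $m<d$, only the projection of $X$ onto the column space of $Y$ matters, and the feedback should describe this space. We need a lemma on small perturbations of a Gaussian matrix.

**Lemma 3.** *Let $Y$ and $F$ be independent standard Gaussian matrices, and let $\Psi$ be a bounded measurable matrix function. Then $\mathsf W_2\big(Y+\epsilon\Psi(Y)F,\,Y\big)=o(\epsilon)$ as $\epsilon\downarrow0$.*

*Proof.* Given $\eta>0$, approximate $\Psi(Y)F$ within $\eta$ in $L^2$ by a smooth, compactly supported $v(Y,F)$. Taking the odd part, we may assume that $v$ is odd in $F$.

For small $\epsilon$, the map $Y\mapsto Y+\epsilon v(Y,F)$ is a diffeomorphism equal to the identity outside a fixed compact set. Given $F$, the density of the image relative to $\varphi$ is
$$
1-\epsilon\operatorname{div}_Y(\varphi v)/\varphi+O(\epsilon^2),
$$
uniformly in both arguments. Averaging over $F$ removes the linear term. The $\chi^2$ divergence from $\varphi$, and hence the KL divergence, is therefore $O(\epsilon^4)$. By (F4) and the triangle inequality, the distance in the lemma is at most $\eta\epsilon+O(\epsilon^2)$. ∎

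**Theorem 4.** *Let $m<\min(n,d)$, and put $N=\max(n,d)$ and $k=m(n+d-m)$. As $D\to0$, we have $B(D)=L+o(1)$, where*
$$
\begin{aligned}
L={}&\frac k2\log\frac k{mD}+\frac m2\log\det\Lambda+\frac{n-m}2\mathbb E\log\det(Y^T\Lambda Y)+\frac{N-n}2\mathbb E\log\det(Y^TY)\\
&+\frac{mn}2\log\frac Nn-\frac{m(N-m)}2-\log c_{m,m,N}.
\end{aligned}
$$

*Proof.* Put $r=n-m$, $s=mD/k$ and $c=c_{m,m,N}$. Let $U$ and $U_\perp$ be orthonormal bases of the column space of $Y$ and of its orthogonal complement, chosen as measurable functions of that space. Define
$$
A=(U_\perp^T\Lambda^{-1}U_\perp)^{-1},\qquad V=\Lambda^{-1}U_\perp A .
$$
The eigenvalues of $A$ lie in $[\lambda_d,\lambda_1]$. Since $U_\perp^TV=I$, we have $|\det[U\ V]|=1$. Also $U^T\Lambda V=0$ and $V^T\Lambda V=A$, so
$$
\det\Lambda=\det A\,\det(Y^T\Lambda Y)/\det(Y^TY).
$$
Consequently,
$$
L=-\frac k2\log s+\frac n2\log\det\Lambda-\frac r2\mathbb E\log\det A+\frac{N-m}2\big(\mathbb E\log\det Y^TY-m\big)+\frac{mn}2\log\frac Nn-\log c.\tag{7}
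$$

*Lower bound.* For $C\succ0$, set
$$
\rho=\operatorname{tr}(A^{-1}V^TCV)-(d-m),\qquad \omega=\rho-\log\det(A^{-1}V^TCV)\ge0 .
$$
For a conditional density $q$, define
$$
\ell_q(Y,C)=\log\frac{q(Y\mid C)}{\varphi(Y)}-\frac n2\log\det C+\frac{\operatorname{tr}(Y^TCY)}{2s}+\frac r2\rho+\frac k2\log s .
$$
The matrix of Lemma 1 satisfies $\mathbb E\rho\le0$ and $\mathbb E\operatorname{tr}(Y^TCY)\le ks$. So (1) and (2) give
$$
nR_x+mR_y\ge\frac n2\log\det\Lambda-\frac k2\log s-\frac k2+\mathbb E\ell_q.\tag{8}
$$
Let
$$
a(Y)=\frac{mn}2\log\frac Nn-\log c+\frac n{2N}\|Y\|^2+\frac{N-m}2\log\det Y^TY-\frac r2\log\det A .
$$
Because $nd/N=n+d-N$, the right side of (8) equals $L$ when $\ell_q$ is replaced by $a(Y)$. We obtain $\mathbb E\ell_q\ge\mathbb Ea(Y)-o(1)$ by mixing two densities.

The first is $q_0=\det(C/2s)^{m/2}\,p_{m,d,d+r}\big(Y^T(C/2s)^{1/2}\big)$. Substitution gives
$$
\ell_{q_0}=\frac r2\Big(\log\frac{\det Y^TCY}{\det C}+\rho\Big)+\frac{\operatorname{tr}(Y^TCY)}{4s}+\frac{\|Y\|^2}2-\frac k2\log2-\log c_{m,d,d+r}.
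$$
Fischer's inequality gives $\det C\le\det(U^TCU)\det(V^TCV)$. Since $\det Y^TCY=\det(U^TCU)\det Y^TY$, it follows that
$$
\ell_{q_0}\ge b(Y)+\frac r2\omega+\frac{\operatorname{tr}(Y^TCY)}{4s},\tag{9}
$$
where $b(Y)$ is integrable and depends on neither $s$ nor $C$.

For the second density, write the spectral decomposition as $C=E_1C_1E_1^T+E_2C_2E_2^T$, where $C_1$ contains the $m$ smallest eigenvalues. Put $Y_i=E_i^TY$ and $P=C_1/s+(1-n/N)I$, and let
$$
q_1=\det(P)^{m/2}p_{m,m,N}(P^{1/2}Y_1)\cdot\det(C_2/s)^{m/2}\varphi\big((C_2/s)^{1/2}Y_2\big).
$$
Concavity gives $N\log\det P\ge n\log\det\big(NC_1/(ns)\big)$. Using also $\|Y_1\|\le\|Y\|$ and $\omega\ge0$, we obtain
$$
\ell_{q_1}\ge a(Y)+\frac{N-m}2\log\frac{\det Y_1^TY_1}{\det Y^TY}+\frac r2\log\frac{\det V^TCV}{\det C_2}.\tag{10}
$$

Now take $q=\eta q_0+(1-\eta)q_1$ with $0<\eta<1$. Fix $Y$ of rank $m$. Consider any sequence of pairs $(s,C)$ with $s\to0$ along which $\ell_q$ is bounded above. By (9), $U^TCU\to0$, and $V^TCV$ stays in a compact set of positive definite matrices. Hence $C$ is bounded and $CU\to0$.

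The range of $I-VU_\perp^T$ lies in that of $U$, so $C-U_\perp(V^TCV)U_\perp^T\to0$. Thus $m$ eigenvalues of $C$ tend to zero while the others stay away from zero. It follows that $E_1E_1^T\to UU^T$ and $\det C_2/\det V^TCV\to1$. Both logarithms in (10) tend to zero, and therefore
$$
\liminf_{s\to0}\ \inf_{C\succ0}\ell_q(Y,C)\ge a(Y)+\log(1-\eta).
$$

Take any sequence of protocols with $D\to0$. By (9), $\mathbb E[\ell_q\mid Y]\ge b(Y)+\log\eta$. Fatou's lemma gives $\liminf\mathbb E\ell_q\ge\mathbb Ea(Y)+\log(1-\eta)$. Letting $\eta\to0$ in (8) proves $B(D)\ge L-o(1)$.

*Upper bound.* Let $T$ consist of the first $d$ rows of a uniform $N\times m$ orthonormal frame. Let $Z$ be independent of $T$ with density $p_{m,m,N}$. This density is invariant under transposition, so $Z^TZ\sim\mathcal W_m(N,I)$. By (F1), $Y_0=TZ$ is standard Gaussian. In particular, $\log\det T^TT$ is integrable.

Form $U$, $U_\perp$ and $A$ from $Y_0$. They are functions of $T$, which has the same column space. With an independent standard Gaussian $F\in\mathbb R^{(d-m)\times m}$ and $s<1$, define
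$$
Y'=TZ+\sqrt s\,U_\perp A^{-1/2}F,\qquad 
C=(1-\sqrt s)\,U_\perp AU_\perp^T+\min\Big(\frac{ns}N(TT^T)^\dagger,\ \sqrt s\,\lambda_d\Big),
$$
where $\dagger$ denotes the pseudoinverse. The matrix $\Lambda^{-1/2}U_\perp AU_\perp^T\Lambda^{-1/2}$ is an orthogonal projection, so $0\prec C\preceq\Lambda$. Moreover,
$$
\mathbb E\operatorname{tr}(Y'^TCY')\le\frac{ns}N\mathbb E\|Z\|^2+s\,\mathbb E\|F\|^2=ks=mD .
$$
Dominated convergence, as in Theorem 3, gives
$$
\mathbb E\log\det C=\mathbb E\log\det A+m\log\frac{ns}N-\mathbb E\log\det T^TT+o(1).\tag{11}
$$

Given $T$, the two orthogonal components of $Y'$ are independent. Hence
$$
h(Y'\mid T)=h(Z)+\frac m2\mathbb E\log\frac{\det T^TT}{\det A}+\frac{m(d-m)}2\log(2\pi es),
$$
where, by (F1),
$$
h(Z)=\frac{m^2}2\log2\pi+\log c+\frac{mN}2-\frac{N-m}2\mathbb E\log\det Z^TZ .
$$
Also $h(Y')\le\frac{dm}2\log(2\pi e)+o(1)$, because $\mathbb E\|Y'\|^2=dm+O(s)$. Either $N=n$, or $N=d$ and $T^TT=I$. In both cases,
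$$
r\log\det T^TT+(N-m)\log\det Z^TZ=(N-m)\log\det Y_0^TY_0 .
$$
Combining these relations with (7) and (11) yields
$$
I(Y';T)+\tfrac n2\mathbb E\log\det(\Lambda C^{-1})\le L+o(1).
$$

It remains to replace $Y'$ by the true data. Lemma 3 provides a standard Gaussian $Y$ with $\mathbb E\|Y-Y'\|^2=o(s)$. Choose it conditionally independent of $T$ given $Y'$. Then $I(Y;C)\le I(Y';T)$. Since $C\preceq\lambda_1I$, the triangle inequality gives $\mathbb E\operatorname{tr}(CS)\le(1+o(1))D$. Multiplying $D$ by $1+o(1)$ changes $L$ by $o(1)$, so Lemma 2 completes the proof. ∎

Theorems 2–4 together determine $B(D)$ up to $o(1)$ as $D\to0$, for every $n$, $m$, $d$ and $\Lambda$.

### 4.5 Large Datasets at General Distortion

For fixed $d$ and large datasets, we can also treat distortions at which some eigenvalues lie below the water level. The saving is then given by a second water-filling, over pairs of eigenvalues. For $i\le j$, put
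$$
w_{ij}=\begin{cases}1,&\lambda_j>\theta,\\[1mm] \dfrac{\lambda_j(\lambda_i-\theta)}{\theta(\lambda_i-\lambda_j)},&\lambda_i>\theta>\lambda_j,\\[2mm] 0,&\theta>\lambda_i.\end{cases}
$$
Let $\chi(u)=u-1-\log u$ for $u\ge1$, and $\chi(u)=0$ for $u<1$.

**Theorem 5.** *Fix $d$, $\Lambda$ and $D$ such that $\theta$ is not an eigenvalue of $\Lambda$. If $n,m\to\infty$ with $n/m\to\gamma\in(0,\infty)$, then*
$$
nR(D)-B(D)\longrightarrow\frac12\sum_{i\le j}\chi(\gamma w_{ij}).
$$

*Proof.* For $M\succeq0$ and $C\succ0$, write $\bar M=\Lambda^{1/2}M\Lambda^{1/2}/\theta$ and $\bar C=\Lambda^{-1/2}C\Lambda^{-1/2}$. Let
$$
f(u)=\min(u,1)+\log\max(u,1),\qquad \Phi_\theta(M)=\tfrac12\operatorname{tr}f(\bar M).
$$
Then $\Phi_\theta(I)=R(D)+D/(2\theta)$. Applying $\log\det P\le\operatorname{tr}P-d$ to $P=\bar C^{1/2}\max(\bar M,1)\bar C^{1/2}$ gives
$$
-\frac12\log\det\bar C+\frac{\operatorname{tr}(CM)}{2\theta}\ge\Phi_\theta(M)-\frac12\operatorname{tr}\big[(I-\bar M)_+(\bar C-I)\big].\tag{12}
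$$
For $\bar C=\max(\bar M,1)^{-1}$, equality holds and the last term vanishes.

The variables $\xi_{ii}=\sqrt{m/2}\,(S_{ii}-1)$ and $\xi_{ij}=\sqrt m\,S_{ij}$, $i<j$, are uncorrelated with mean zero and variance one. For any random variable $\Pi$, put $M=\mathbb E[S\mid\Pi]$ and $v_{ij}=\operatorname{Var}\mathbb E[\xi_{ij}\mid\Pi]$. Jensen's inequality gives $\mathbb E\|M-I\|^4=O(m^{-2})$.

By the assumption on $\theta$, the function $\Phi_\theta$ is smooth near $I$. It is also globally Lipschitz, so its second-order Taylor remainder is $O(\|M-I\|^3)$ everywhere. By the Daleckii–Krein formula [17], its quadratic term is
$$
\frac14\sum_{i,j}\frac{\lambda_i\lambda_j}{\theta^2}\,(f')^{[1]}\Big(\frac{\lambda_i}\theta,\frac{\lambda_j}\theta\Big)(M-I)_{ij}^2=-\frac14\sum_{i,j}w_{ij}(M-I)_{ij}^2 .
$$
Here $(f')^{[1]}$ is the divided difference of $f'(u)=1/\max(u,1)$, and $w_{ji}=w_{ij}$. The linear term has mean zero. Thus, uniformly in $\Pi$,
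$$
n\,\mathbb E\Phi_\theta(M)=n\Phi_\theta(I)-\frac\gamma2\sum_{i\le j}w_{ij}v_{ij}+o(1).\tag{13}
$$

*Lower bound on $B(D)$.* Take $\Pi$ and $C$ from the proof of Lemma 1, and let $\Xi=\Lambda^{-1/2}XX^T\Lambda^{-1/2}/n-I$. By (3),
$$
\mathbb E\operatorname{tr}[(I-\bar M)_+(\bar C-I)]\le\mathbb E\operatorname{tr}[(I-\bar M)_+\Xi].
$$
The matrix $(I-\bar M)_+$ is bounded and smooth near $M=I$, so it equals an affine function of $M$ plus $O(\|M-I\|^2)$. The affine part contributes zero, because $M=\mathbb E[S\mid\Pi,X]$ and $\Xi$ is centered and independent of $S$. By Cauchy–Schwarz, the remainder contributes $O(m^{-1}n^{-1/2})$. Now (2), (12) and (13) give
$$
nR_x\ge nR(D)-\frac\gamma2\sum_{i\le j}w_{ij}v_{ij}-o(1).
$$

The vector $\xi$ converges in distribution to a standard Gaussian vector $\zeta$ with the same second moments. Hence they can be coupled with $\mathbb E\|\xi-\zeta\|^2\to0$. Choose $\zeta$ conditionally independent of $\Pi$ given $\xi$. Then $v'_{ij}=\operatorname{Var}\mathbb E[\zeta_{ij}\mid\Pi]$ equals $v_{ij}+o(1)$, and
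$$
mR_y\ge I(\zeta;\Pi)\ge-\frac12\sum_{i\le j}\log(1-v'_{ij}).
$$
Add the two bounds and use $\sup_{0\le v<1}[uv+\log(1-v)]=\chi(u)$.

*Upper bound on $B(D)$.* Let $\Pi$ consist of the variables $\sqrt{(\gamma w_{ij}-1)_+}\,\xi_{ij}$, each with independent standard Gaussian noise added. Maximum entropy gives $I(Y;\Pi)\le\frac12\sum_{i\le j}\log\max(\gamma w_{ij},1)$. Linear estimation gives $v_{ij}\ge1-1/\max(\gamma w_{ij},1)$.

Choose $C$ as in the equality case of (12), with a level $\theta'$ in place of $\theta$. Then $0\prec C\preceq\Lambda$, and the distortion is $\mathbb E\operatorname{tr}\min(\Lambda^{1/2}M\Lambda^{1/2},\theta')$. This is continuous in $\theta'$ and converges to $\sum_i\min(\lambda_i,\theta')$, which is strictly increasing near $\theta$. We can therefore choose $\theta'\to\theta$ so that the distortion equals $D$. Lemma 2 gives
$$
B(D)\le I(Y;\Pi)+n\,\mathbb E\Phi_{\theta'}(M)-\frac{nD}{2\theta'} .
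$$
The expansion (13) remains valid for $\Phi_{\theta'}$, because the remainder is uniform and the weights are continuous near $\theta$. Finally, (12) at level $\theta'$, with $M=I$ and $C=\operatorname{diag}(D_i)$, shows that $\Phi_{\theta'}(I)-D/(2\theta')\le R(D)$. Substituting these bounds gives the claimed saving. ∎

## 5 Distributed Learning of GPs

In the single-center method of [1], a center estimates the inner products between its own samples and those of every other machine. It then completes the Gram matrix by the Nyström approximation. Our results give the communication needed for the first step. Let the center hold $m$ samples and let machine $l$ hold $n_l$ samples, with all datasets independent and Gaussian.

### 5.1 Single-Center Model

Suppose each machine is connected only to the center, and each link carries a two-party protocol as in Section 3. On link $l$, the data of the remaining machines act as private randomness of the center. So Theorem 2 applies to each link separately. If $n_l\le m$ for all $l$, one-way reverse water-filling is optimal on all links at once, for any prescribed distortions of the blocks.

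### 5.2 Broadcast Model

Suppose instead that every bit is heard by all machines and counted once, while the center still produces the estimate. Assume that the other machines share the covariance $Q_x$. Put $n=\sum_ln_l$, and average the distortion over all $nm$ inner products.

The optimal cost is then exactly $B(D)$. Merging the other machines into one proves the lower bound. For the upper bound in Theorems 2–5, the center broadcasts $C$ once, and each machine sends its own part of the second message of Lemma 2, which treats the samples separately. Thus the equality holds to the accuracy of those theorems, and all their bounds apply to this network. With datasets of equal size, one-way water-filling is optimal for two machines and strictly suboptimal for three or more.

## 6 Numerical Examples

Take $\Lambda=I$, $m=2d$ and $n=10d$. Condition (6) becomes $D/d\le0.1$. At $D/d=0.1$, the best one-way code costs about $11.51\,d^2$ nats. By Corollary 1, the interactive optimum is about $10.73\,d^2$ nats for large $d$, and the padding scheme attains it.

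For a single sample at the receiver, take $m=1$, $n=d=2$ and $\Lambda=I$. The one-way cost is $2\log(2/D)$. Theorem 4 gives $B(D)=\frac32\log(3/D)-0.216\ldots+o(1)$.

## 7 Conclusion

The water-filling bound of [1] holds for the sum of the per-sample rates of any interactive protocol. For Gaussian data, one-way communication is optimal exactly when the sender has no more samples than the receiver. When the sender has more, we determined the optimal saving at small distortion, in proportional dimension under (6), and for large datasets in fixed dimension. Two messages suffice in each of these regimes.

For $n>m$ we have not found a formula valid for all finite sizes and all distortions. It remains open whether a third message can help outside the regimes above.
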